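# A short convergence proof for a descent alternating direction method with safeguarded step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for Liu's descent alternating direction method, applied to a variational inequality with three continuous monotone operators and a primal-dual solution. If the step sizes respect Liu's upper bound, the iterates converge to a solution. If, in addition, the steps accepted without backtracking are bounded away from zero, the residual divided by the step size tends to zero. The original proof uses both conditions, although the printed updating rule enforces neither. Two examples show that neither can be omitted from the corresponding assertion.

**Keywords.** variational inequalities; alternating direction method; separating hyperplane; line search; global convergence.

**AMS Subject Classification:** 90C30, 90C33

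## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^{n_1}$, $\mathcal Y\subseteq\mathbb R^{n_2}$, $\mathcal Z\subseteq\mathbb R^{n_3}$ be nonempty closed convex sets, and let $f,g,h$ be continuous monotone operators on them. Given full-rank matrices $A,B,C$ with $m$ rows and a vector $b\in\mathbb R^m$, put

$$u=(x,y,z),\quad T(u)=(f(x),g(y),h(z)),\quad M=[A\ B\ C],\quad \mathcal U=\mathcal X\times\mathcal Y\times\mathcal Z .$$

The separable variational inequality (VI) asks for a point $u^*$ of $\Omega=\{u\in\mathcal U\mid Mu=b\}$ with

$$(u-u^*)^\top T(u^*)\ge0,\quad\forall u\in\Omega. \tag{1}$$

We work with its multiplier form VI$(\mathcal W,Q)$, which asks for $w^*\in\mathcal W=\mathcal U\times\mathbb R^m$ with

$$(w-w^*)^\top Q(w^*)\ge0,\quad\forall w\in\mathcal W,\qquad\text{where}\quad w=\begin{pmatrix}u\\ \lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}T(u)-M^\top\lambda\\ Mu-b\end{pmatrix}. \tag{2}$$

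The solution set $\mathcal W^*$ of (2) is assumed to be nonempty. The operator $Q$ is monotone, because the terms containing $M$ form a skew-symmetric map.

The alternating direction method of Gabay and Mercier [4] treats such problems through one subproblem for each block. He and Zhou [9] and Bnouhachem et al. [2] replaced the subproblems by projections. Liu [11] did this for three blocks, with a step size $\beta_k$ found by backtracking. The main result there, [11, Theorem 3.2], states that a scaled residual $\|r(w^k,\beta_k)\|/\beta_k$ tends to zero and that the iterates converge to a solution.

That statement needs a qualification. Its proof uses the standing bound $\beta_k<\beta_U$, and it takes every sufficiently small step to have been preceded by a rejected one. Both properties hold when the trial steps are kept in the interval $(\beta_L,\beta_U)$ introduced in Step 0 of Liu's algorithm. However, the printed updating rule may leave this interval, and we show that the theorem can then fail. We prove both assertions under the two conditions that the original proof uses, and we prove convergence of the iterates under the upper bound alone. No Lipschitz condition is imposed.

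Our proof measures the descent from a predictor $\tilde w$ whose multiplier is $\lambda-(Mu-b)$, rather than from the projected point $w-r$. Liu's function $\varphi$ is then just the inner product of $w-\tilde w$ with the search direction. One projection inequality now replaces the blockwise calculation of [11, Lemma 3.1], and it also shows that zeros of $r$ are solutions. One use of nonexpansiveness replaces the calculation of [11, Lemma 2.3]. We need no lower bound on the correction step, no argument by contradiction, and no separate treatment of the case $\beta_k\to0$.

The underlying ideas are known. Correction along a separating direction goes back at least to He [7] and Solodov and Tseng [13], and He, Liao and Qian [8] developed prediction-correction methods for structured VIs. The closest general frameworks are those of Giselsson [6] and Bùi and Combettes [3]. Their results do not directly give the theorem: [6] assumes uniformly Lipschitz kernels, and [3, Theorem 4.2] has a hypothesis that supplies the vanishing of the scaled residual. Examining the last rejected step is the device of Tseng [14]; see [10, 12] for later line search analyses with merely continuous operators. Our contribution is the reduction of Liu's method to these ideas, together with the two examples.

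Section 2 introduces the residual and compares its values at two step sizes. Section 3 gives the algorithm and the convergence proof, followed by the examples, on which the proof does not depend. Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $P_{\mathcal V}$ for the projection onto a nonempty closed convex set $\mathcal V$. The only result we quote is the following textbook fact [1, Chapters 3 and 4].

**Lemma 2.1** The map $P_{\mathcal V}$ is nonexpansive, and a point $\bar v\in\mathcal V$ equals $P_{\mathcal V}(v)$ if and only if

$$(v-\bar v)^\top(v'-\bar v)\le0,\quad\forall v'\in\mathcal V. \tag{3}$$

By (3), all points of the segment from $v$ to $P_{\mathcal V}(v)$ have the same projection.

For $w=(u,\lambda)\in\mathcal W$ and $\beta\ge0$, define the predictor $\tilde w=(\tilde u,\tilde\lambda)\in\mathcal W$ by

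$$p=Mu-b,\qquad\tilde\lambda=\lambda-p,\qquad F=T(u)-M^\top\tilde\lambda,\qquad\tilde u=(\tilde x,\tilde y,\tilde z)=P_{\mathcal U}[u-\beta F].$$

With $s=u-\tilde u$ and $q=(F,p)$, the residual of [11, (9)] is

$$r(w,\beta)=(s,\beta p)=w-P_{\mathcal W}[w-\beta q]. \tag{4}$$

Note that $q$ does not depend on $\beta$.

**Lemma 2.2** For $w\in\mathcal W$ and $0<\beta\le\beta'$,

$$\frac{\beta}{\beta'}\|r(w,\beta')\|\le\|r(w,\beta)\|\le2\|r(w,\beta')\|. \tag{5}$$

**Proof.** Put $t=\beta/\beta'$ and $r'=r(w,\beta')$. The point $w-r'$ is the projection of $w-\beta'q$, and hence also of

$$t(w-\beta'q)+(1-t)(w-r')=w-\beta q-(1-t)r'.$$

Since $w-r(w,\beta)$ is the projection of $w-\beta q$, nonexpansiveness gives $\|r(w,\beta)-r'\|\le(1-t)\|r'\|$. Both bounds follow from the triangle inequality. ∎

**Remark 2.1** The first bound in (5) is classical [5]. The argument above is the resolvent identity [1, Chapter 23] specialized to projections.

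## 3 Algorithm and convergence

Define

$$d(w,\beta)=\begin{pmatrix}s+\beta(T(\tilde u)-T(u))\\ \beta(M\tilde u-b)\end{pmatrix},\qquad\varphi(w,\beta)=(w-\tilde w)^\top d(w,\beta). \tag{6}$$

Since $w-\tilde w=(s,p)$ and $M\tilde u-b=p-Ms$, we have

$$\varphi(w,\beta)=\|s\|^2+\beta\|p\|^2+\beta s^\top(T(\tilde u)-T(u))-\beta p^\top Ms. \tag{7}$$

Thus $d$ and $\varphi$ are exactly the functions of [11, (20), (21)]. Both $r$ and $d$ are continuous on $\mathcal W\times[0,\infty)$. We omit the arguments $(w,\beta)$ when they are clear.

**Lemma 3.1** Let $w\in\mathcal W$ and $\beta>0$. Then $(w-w^*)^\top d\ge\varphi$ for every $w^*\in\mathcal W^*$. If $r=0$, then $w\in\mathcal W^*$.

**Proof.** By (6), $d-\beta Q(\tilde w)=(u-\beta F-\tilde u,\,0)$. So (3) gives

$$(w'-\tilde w)^\top d\le\beta(w'-\tilde w)^\top Q(\tilde w),\quad\forall w'\in\mathcal W. \tag{8}$$

For $w'=w^*$, monotonicity bounds the right side by $\beta(w^*-\tilde w)^\top Q(w^*)\le0$, while the left side equals $\varphi-(w-w^*)^\top d$. If $r=0$, then $\tilde w=w$ and $d=0$, so (8) says that $w$ solves (2). ∎

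Fix $\delta\in(0,1)$. The line search test and the upper bound of [11] are

$$\beta\Delta(w,\beta)\le\delta\|r(w,\beta)\|, \tag{9}$$

where $\Delta(w,\beta)=\|f(\tilde x)-f(x)\|+\|g(\tilde y)-g(y)\|+\|h(\tilde z)-h(z)\|$, and

$$\beta_U=\min\left\{\frac{1-\delta}{\|A\|^2},\frac{1-\delta}{\|B\|^2},\frac{1-\delta}{\|C\|^2},\frac1{4\delta}\right\}.$$

**Lemma 3.2** If $w\in\mathcal W$ and $\beta\in(0,\beta_U]$ satisfy (9), then $\varphi\ge\tau\|r\|^2$ with $\tau=\delta(1-\delta)/10$.

**Proof.** We have $4\delta\beta\le1$ and $\beta\|M\|^2\le\beta(\|A\|^2+\|B\|^2+\|C\|^2)\le3(1-\delta)$. By (9) and Young's inequality,

$$\beta|s^\top(T(\tilde u)-T(u))|\le\delta\|s\|\|r\|\le\tfrac\delta2(\|s\|^2+\|r\|^2)\le\delta\|s\|^2+\tfrac18\beta\|p\|^2,$$

$$\beta|p^\top Ms|\le\tfrac3{10}\beta\|Ms\|^2+\tfrac56\beta\|p\|^2\le\tfrac9{10}(1-\delta)\|s\|^2+\tfrac56\beta\|p\|^2.$$

Hence (7) gives $\varphi\ge\frac{1-\delta}{10}\|s\|^2+\frac{\beta}{24}\|p\|^2$. This is at least $\tau\|r\|^2$, because $\beta\ge4\delta\beta^2$. ∎

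**Algorithm 3.1**

*Step 0:* Take $w^0\in\mathcal W$, $\gamma\in(0,2)$, $\delta,\mu\in(0,1)$ and a trial step $\hat\beta_0>0$. Put $k=0$.

*Step 1:* Let $\beta_k=\hat\beta_k\mu^{m_k}$, where $m_k\ge0$ is the least integer for which $(w^k,\beta_k)$ satisfies (9). Write $r_k,d_k,\varphi_k$ for the values of $r,d,\varphi$ at $(w^k,\beta_k)$. Stop if $r_k=0$.

*Step 2:* Put $\alpha_k=\varphi_k/\|d_k\|^2$.

*Step 3:* Put $w^{k+1}=P_{\mathcal W}[w^k-\gamma\alpha_kd_k]$.

*Step 4:* Choose a trial step $\hat\beta_{k+1}\ge\beta_k$, increase $k$ by one and return to Step 1.

Liu's algorithm, run with stopping tolerance zero, is the special case

$$\hat\beta_{k+1}=\begin{cases}\beta_k/\mu,&\text{if }\hat\beta_k\Delta(w^k,\beta_k)\le\delta_0\|r_k\|,\\ \beta_k,&\text{otherwise,}\end{cases} \tag{10}$$

where $\delta_0\in(0,1)$. The two conditions discussed in the introduction are:

**(U)** $\beta_k\le\beta_U$ for all $k$.

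**(L)** There is $\beta_L>0$ such that $\beta_k\ge\beta_L$ whenever $m_k=0$.

In [11], (U) is used in inequality (30), and (L) is used in the proof of Theorem 3.2(1), where the test is said to fail for $m_k-1$. Capping the trial steps at $\beta_U$ ensures (U). Clipping them to $[\beta_L,\beta_U]$ ensures both conditions. Step 4 allows either safeguard.

The search in Step 1 is finite. If $r(w^k,\hat\beta_k)=0$, then (9) holds at once. Otherwise, (5) keeps $\|r(w^k,\beta)\|/\beta$ away from zero for $0<\beta\le\hat\beta_k$, whereas $\tilde u\to u^k$ and so $\Delta(w^k,\beta)\to0$ as $\beta\to0$. If the algorithm stops, then $w^k\in\mathcal W^*$ by Lemma 3.1. If it does not stop and (U) holds, then $\varphi_k>0$ by Lemma 3.2, so $d_k\ne0$ and $\alpha_k>0$.

**Theorem 3.1** Let $f,g,h$ be continuous and monotone, and let $\mathcal W^*\neq\emptyset$. Let $\{w^k\}$ be an infinite sequence generated by Algorithm 3.1 under (U). Then

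(1) $\liminf_{k\to\infty}\|r_k\|/\beta_k=0$, and $\lim_{k\to\infty}\|r_k\|/\beta_k=0$ if (L) holds.

(2) $\{w^k\}$ converges to a point of $\mathcal W^*$.

**Proof.** For every $w^*\in\mathcal W^*$, nonexpansiveness and Lemma 3.1 give

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*-\gamma\alpha_kd_k\|^2\le\|w^k-w^*\|^2-\gamma(2-\gamma)\frac{\varphi_k^2}{\|d_k\|^2}. \tag{11}$$

So $\{w^k\}$ is bounded and $\varphi_k/\|d_k\|\to0$. By continuity and (U), $\{d_k\}$ is bounded too. Hence $\varphi_k\to0$, and $r_k\to0$ by Lemma 3.2.

(1) By (5), $\|r(w^k,\beta_k/\mu)\|\le\|r_k\|/\mu\to0$. Since $T$ is uniformly continuous on bounded subsets of $\mathcal U$, it follows that $\Delta(w^k,\beta_k/\mu)\to0$. When $m_k\ge1$, the step $\beta_k/\mu$ violates (9), so (5) gives

$$\frac{\|r_k\|}{\beta_k}\le\frac{2\|r(w^k,\beta_k/\mu)\|}{\beta_k}<\frac{2}{\mu\delta}\Delta(w^k,\beta_k/\mu). \tag{12}$$

Under (L), the remaining indices satisfy $\|r_k\|/\beta_k\le\|r_k\|/\beta_L$, so the whole sequence of ratios tends to zero. If (L) fails, then $m_k\ge1$ infinitely often, because the step size decreases only by backtracking. Thus (12) still gives the lower limit.

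(2) Choose a subsequence along which $\|r_k\|/\beta_k\to0$ and $w^k\to\bar w\in\mathcal W$. By (5), $\|r(w^k,\beta_U)\|\le\beta_U\|r_k\|/\beta_k$. Therefore $r(\bar w,\beta_U)=0$, and $\bar w\in\mathcal W^*$ by Lemma 3.1. By (11), $\|w^k-\bar w\|$ is nonincreasing, so it tends to zero. ∎

We now show that (U) and (L) cannot be omitted when the printed rule (10) is used. In both examples $A=B=C=I$, $b=0$, $\mathcal Y=\mathcal Z=\{0\}$, $g=h=0$ and $\gamma=1$. We suppress $y$ and $z$. The point $(x,\lambda)=(0,f(0))$ is a solution, and an iteration maps $w$ to $P_{\mathcal W}[w-\theta v]$, where

$$v=\frac d\beta=\Big(\frac{x-\tilde x}{\beta}+f(\tilde x)-f(x),\ \tilde x\Big),\qquad\theta=\frac{(x-\tilde x,\ x)^\top v}{\|v\|^2}.$$

**Example 3.1** *Without (U), both assertions can fail, even if (L) holds and $\hat\beta_0<\beta_U$.*

Take $\mathcal X=\mathbb R$, $f(x)=x/4$, $\delta=1/2$, $\delta_0=1/4$, $\mu=1/8$ and $\hat\beta_0=1/4<\beta_U=1/2$. At $w^0=(4,5)$ we have $\tilde x=4$ and $\Delta=0$, so $w^1=(4,1)$ and $\hat\beta_1=2$.

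At $w^1$ with $\beta=2$ we have $\tilde x=-4$, $r=(8,8)$ and $\delta_0\|r\|<\beta\Delta=4<\delta\|r\|$. So the step $2$ is accepted and retained. Since $v=(2,-4)$ is orthogonal to $(x-\tilde x,x)=(8,4)$, the iterates stay forever at the infeasible point $(4,1)$.

**Example 3.2** *Without (L), the ratio $\|r_k\|/\beta_k$ need not tend to zero, even if all trial steps are below $\beta_U$.*

Take $\mathcal X=\mathbb R\times[0,\infty)$, $\delta=1/4$, $\mu=1/2$, $\hat\beta_0=1/2<\beta_U=3/4$, any $\delta_0\in(0,1)$, and

$$f(x)=\big(\psi(x_1+x_2),\ 1+\psi(x_1+x_2)\big).$$

This operator is continuous and monotone whenever $\psi$ is continuous and nondecreasing. We construct such a $\psi$ from right to left, interpolating linearly between prescribed values.

Suppose that, at an even index $k$,

$$x^k=(a,0),\qquad\lambda^k=(l,0),\qquad0<a\le1,\qquad l\ge2a, \tag{13}$$

and that $\psi$ has been defined on $[a,\infty)$ with $\psi(a)=l$. We start with $a=1$, $l=2$ and $\psi=2$ on $[1,\infty)$.

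*Iteration $k$.* Let $t$ be the first of the numbers $\hat\beta_k2^{-j}$, $j\ge0$, with $t\le a/10$. Put

$$\theta=\frac{a^2-t^2a}{(a-t)^2+t^2+(1-t)^2a^2},\qquad a'=a-\theta(a-t),\qquad l'=l-\theta(1-t)a.$$

The denominator lies between $1.62a^2$ and $2(a^2-t^2a)$, so $1/2\le\theta\le2/3$. Consequently,

$$0<a'\le0.55a,\qquad a'+\theta t<(1-2t)a,\qquad 0<l'<l-a/4.$$

Prescribe $\psi((1-t)a)=l-t$ and $\psi((1-2t)a)=l'$. For every $\beta>0$ the predictor is $\tilde x=((1-\beta)a,0)$, and (9) reads $l-\psi((1-\beta)a)\le a/4$. This holds for $\beta=t$ and fails for all $\beta\ge2t$, whatever nondecreasing extension of $\psi$ is chosen later. Hence $\beta_k=t$ and $v=(a-t,-t,(1-t)a,0)$, which gives $x^{k+1}=(a',\theta t)$ and $\lambda^{k+1}=(l',0)$.

*Iteration $k+1$.* Rule (10) yields a trial step $t'\in\{t,2t\}$, determined by the values already prescribed. Prescribe $\psi=l'$ on $[(1-t')a',(1-2t)a]$. Then $F=(a',1+l'+\theta t)$, so $\tilde x=((1-t')a',0)$ and $f(\tilde x)=f(x^{k+1})$. Thus $t'$ is accepted, and the second coordinate of the residual gives

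$$\frac{\|r_{k+1}\|}{\beta_{k+1}}\ge c:=\frac{\theta t}{t'}\ge\frac14. \tag{14}$$

Now $v=(a',c,(1-t')a',0)$. Since $t'\le1/5$, its coefficient in the update satisfies

$$\theta'=\frac{a'^2+t'c^2}{(1+(1-t')^2)a'^2+c^2}\in(t',1).$$

The second coordinate before projection is $(t'-\theta')c<0$. Hence $x^{k+2}=(a'',0)$ and $\lambda^{k+2}=(l'',0)$, where

$$0<a''=(1-\theta')a'<(1-t')a',\qquad l''=l'-\theta'(1-t')a'<l'.$$

Since $l-l'\le2(a-a')$ and $l'-l''\le a'-a''$, we have $l''\ge2a''$. So (13) holds at $k+2$, and we prescribe $\psi(a'')=l''$.

The successive values of $a$ decrease to zero, and those of $l$ decrease to a nonnegative limit. Setting $\psi$ equal to this limit on $(-\infty,0]$ completes a continuous nondecreasing function. Every trial step after the first is at most $2/5<\beta_U$, and (14) holds for every even $k$.

## 4 Conclusions

Liu's method is a relaxed projection onto a separating hyperplane through the predictor $\tilde w$, followed by a projection onto $\mathcal W$. This description and one comparison of residuals give a short convergence proof for continuous monotone operators when $\mathcal W^*\ne\emptyset$. The iterates converge under (U), and the scaled residual tends to zero under (U) and (L). In particular, both assertions of [11, Theorem 3.2] hold when the trial steps are kept in $[\beta_L,\beta_U]$, and the examples show that neither safeguard can simply be dropped.
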